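# A Gaussian-Smoothed Quadratic Penalty Method for Convex Semidefinite Programs with Polynomial Data of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite programs in $n$ variables with a convex polynomial objective and an $m\times m$ matrix-concave polynomial constraint, both of degree at most a fixed $d\ge 2$. We add a logarithmic term to the smoothed quadratic penalty function of Huang, Yang and Teo, and we average the data over adaptively chosen Gaussian distributions. Given a bound on the norm of an optimal solution, the resulting deterministic method finds an $\eta$-optimal, $\eta$-feasible point in
$$O\left(\sqrt m\,(1+n/m)^{\frac{d-2}{3d-2}}\right)$$
steps, up to factors polylogarithmic in $1/\eta$ and the size of the data. A step evaluates Gaussian averages of the data and of their first two derivatives, and performs a bounded number of matrix operations in exact arithmetic. No feasible starting point, constraint qualification, strong convexity or sum-of-squares certificate is needed. The exponent of $n$ is below $1/3$ in every degree and equals $1/5$ for quartics. It coincides with the best published exponent known to us for the special case of $\ell_d$-norm regression.

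**Key words:** Nonlinear semidefinite program, penalty method, convex polynomial, Gaussian smoothing, iteration complexity.

## 1 Introduction

A linear semidefinite program with an $m\times m$ constraint can be solved to accuracy $\eta$ in $O(\sqrt m\log(1/\eta))$ Newton steps, and the same holds for convex quadratic data [13]. For linear conic programs this bound has recently been obtained by a smoothing Newton method as well [8]. For nonlinear semidefinite programs, Huang, Yang and Teo [9] proposed a quadratic penalty method, which needs no interior starting point. They smoothed the penalty function so that Newton's method could be applied, showed that it is convex when the program is convex, and proved convergence. They did not estimate how many steps are needed.

This question is already difficult for convex polynomials of degree four. Cutting plane methods use order $n$ gradient evaluations, up to logarithms [16]; see [15] for polynomial-time solvability over polyhedra. Sos-concave constraints can be lifted to larger linear matrix inequalities [14], but convex polynomials need not be sos-convex [3]. Linearly convergent methods for convex quartics are given in [12]; with Euclidean subproblems, their rate depends on a condition number. The usual interior-point estimate also meets an obstacle: every self-concordant barrier for $\{\sum x_i^4\le1\}$ that is invariant under sign changes has parameter at least $n$, up to logarithms [4].

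Much better bounds are known for the particular problem $\min\|Ax-b\|_d^d$. After [4] and [1], it was shown in [10] that $n^{(d-2)/(3d-2)}$ linear systems suffice, up to logarithms. Those methods rely on the objective being a sum of powers of affine functions. We obtain the same exponent for every convex polynomial, in the presence of a nonlinear matrix inequality.

We write $S_m$ for the space of symmetric $m\times m$ matrices and $\|\cdot\|$ for the Euclidean and Frobenius norms. For symmetric $A$, put $|A|=(A^2)^{1/2}$ and $A[w]=w^TAw$. The program under study is
$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t. } x\in R^n,\quad g(x)\succeq0 .$$
Throughout, $f:R^n\to R$ and $g:R^n\to S_m$ are polynomials of degree at most $d$, where $d\ge2$ is fixed. We assume that $f$ and $-\langle\Omega,g\rangle$ are convex on $R^n$ for every $\Omega\succeq0$. Diagonal $g$ gives a convex polynomial program with $m$ constraints. The penalty problem of [9] and its smoothed objective are
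$$(PP_r)\qquad \min F(x)=f(x)+r\,\big\||g(x)|-g(x)\big\|^2,$$
$$F^\epsilon(x)=f(x)+r\,\big\|\sqrt{g^2(x)+\epsilon^2I}-g(x)\big\|^2\ \ge F(x).$$

Let $\xi$ denote a standard Gaussian vector. A *step* consists of

- one evaluation of the means of $f$, $g$ and their first and second derivatives at $x+\Sigma^{1/2}\xi$, for some $x$ and $\Sigma\succeq0$;
- a bounded number of standard matrix operations (products, inverses, spectral decompositions) of order $O(m^2+n^2)$.

Arithmetic is exact. No sampling is involved, because the means are explicit polynomials in $x$ and $\Sigma$. With
$$\gamma=\frac{d-2}{3d-2},$$
our main results (Theorems 4.2 and 4.3) say that $(PP_r)$ and (SDP) can each be solved to accuracy $\eta$ in $O(\sqrt m\,(1+n/m)^\gamma)$ steps, up to logarithmic factors, provided that the problem has a solution in a known ball. For (SDP), the accuracy refers to both the objective and the constraint. If $d=2$ or $n\le m$, this is the order $\sqrt m$ of linear semidefinite programming. For quartic data and $m\le n$, it is $m^{3/10}n^{1/5}$.

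Several ingredients come from earlier work. The iteration in Section 3 has the form of an accelerated level method [11], and its balance of parameters is that of ball acceleration [6]. Gaussian smoothing was combined with acceleration in [5], where the complexity is polynomial in $1/\eta$. The logarithmic correction of the penalty arises by eliminating a slack from a barrier-penalty function; compare [8]. Optimizing over the mean and a factor of the covariance is familiar from variational inference [7]. The main new tools are Lemma 3.1, which confines the excess curvature of a convex polynomial to a small computable subspace, and Lemma 4.3, which updates the covariance by a problem that is only quadratic in the added variables.

Section 2 collects inequalities for convex polynomials and for the penalty function. Section 3 treats the unconstrained minimization of a smoothed convex polynomial. Section 4 contains the complexity analysis of the penalty problems, and Section 5 gives concluding remarks.

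## 2 Some Basic Properties of Convex Polynomials and Penalty Functions

The letter $C$ stands for positive constants that depend only on $d$ and may change from line to line. Numbered constants are fixed. Constants in $O(\cdot)$ may depend on $d$. For a differentiable convex function $\phi$, put
$$\beta_y(w)=\beta^\phi_y(w)=\phi(y+w)-\phi(y)-\nabla\phi(y)^Tw\ \ge0 .$$
By convexity, $\beta_y(sw)\le\beta_y(w)$ for $0\le s\le1$.

We often use the equivalence of norms on the polynomials of degree at most $d$ in one or two variables. In particular, a bound for such a polynomial on a fixed interval or triangle bounds all its coefficients.

**Lemma 2.1.** There is $C_1\ge1$ such that every convex polynomial $\phi$ of degree at most $d$, in any number of variables, satisfies the following.

(a) $\nabla^2\phi(y)[w]\le C_1\beta_y(w)$, and $\beta_y(sw)\le C_1\max(s^2,|s|^d)\beta_y(w)$ for $s\in R$.

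(b) Each of $\beta_y(u+w)$, $\beta_{y+u}(w)$ and $\nabla^2\phi(y+u)[w]$ is at most $C_1(\beta_y(u)+\beta_y(w))$.

(c) If $\phi(y+w)\le\phi(y)$, then $\beta_y(w)\le C_1(\phi(y)-\inf\phi)$.

**Proof.** (a) The polynomial $s\mapsto\beta_y(sw)$ has no constant or linear term, and it takes values in $[0,\beta_y(w)]$ on $[0,1]$.

(b) The polynomial $\chi(s,t)=\beta_y(su+tw)$ takes values in $[0,\beta_y(u)+\beta_y(w)]$ on the triangle $s,t\ge0$, $s+t\le1$. The three quantities are $\chi(1,1)$, $\chi(1,1)-\chi(1,0)-\chi_t(1,0)$ and $\chi_{tt}(1,0)$.

(c) The polynomial $s\mapsto\phi(y)-\phi(y+sw)$ takes values in $[0,\phi(y)-\inf\phi]$ on $[0,1]$. □

The first inequality in (a) appears with an explicit constant in [2].

**Lemma 2.2.** Let $q\ge0$ be a polynomial of degree at most $d$ on a Euclidean space. Then
$$q(u)\le C\int_0^1\mathbb E\,q(\sqrt s\,\xi)\,ds\qquad\text{for }\|u\|\le2 .$$

**Proof.** Dimension zero is trivial. Otherwise rotate so that $u=(u_1,0)$, and write $\xi=(\xi_1,\xi')$. Then $\chi(a,b)=\mathbb E\,q(a,b\xi')$ is a nonnegative polynomial in two variables, and $q(u)=\chi(u_1,0)$. The integral equals $\int_0^1\mathbb E|\chi(\sqrt s\,\xi_1,\sqrt s)|\,ds$. This is a norm of $\chi$ that does not depend on the dimension. □

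For a scalar or vector polynomial $\phi$ and $\Sigma\succeq0$, write $\phi_\Sigma(x)=\mathbb E\,\phi(x+\Sigma^{1/2}\xi)$. If $\phi$ is convex and $\Sigma\preceq\Sigma'$, Jensen's inequality gives $\phi\le\phi_\Sigma\le\phi_{\Sigma'}$.

**Definition 2.1.** Let $\sigma>0$. A function is *$\sigma$-smoothed* if it equals $q_{\sigma^2I}$ for a convex polynomial $q$ of degree at most $d$.

The $\sigma$-smoothed functions form a convex cone that contains all convex quadratics. The property is preserved by translations and by the addition of dummy variables.

**Lemma 2.3.** Let $\phi$ be $\sigma$-smoothed, $\rho\ge1$ and $0\preceq\Sigma\preceq\rho^2\sigma^2I$. Then, for every $y$,
$$\phi_\Sigma(y)-\phi(y)=\mathbb E\,\beta_y(\Sigma^{1/2}\xi)\le C\rho^{d-2}\,\mathrm{trace}\big(\nabla^2\phi(y)\Sigma\big).$$

**Proof.** By scaling and Lemma 2.1(a), we may take $\sigma=\rho=1$. After a rotation, $\Sigma=\mathrm{diag}(b)$ with $0\le b_i\le1$. Let $\phi=q_I$, $H=\nabla^2\phi(y)$ and
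$$\psi(a)=\mathbb E\,q(y+\mathrm{diag}(a)\xi).$$
The polynomial $\psi$ is convex and even in each variable, hence nondecreasing in each $a_i\ge0$. Since $\sqrt{1+b_i}\le1+b_i$, the left side is at most $\psi(\mathbf 1+b)-\psi(\mathbf 1)$.

For an index set $S$, let $\chi(s)$ be the value of $\psi$ when $a_i=s$ on $S$ and $a_i=1$ elsewhere. Gaussian integration by parts gives $\chi'(1)=\sum_{i\in S}H_{ii}$. As $\chi$ is even and convex, $|\chi'|\le\chi'(1)$ on $[-1,1]$. Therefore $\chi(2)-\chi(1)\le C\sum_{i\in S}H_{ii}$.

Thus the convex function $b\mapsto\psi(\mathbf 1+b)-\psi(\mathbf 1)-C\sum_i H_{ii}b_i$ is nonpositive at the vertices of the unit cube. It is then nonpositive on the whole cube. □

We turn to the penalty function. For $X\in S_m$, put
$$Y=Y(X)=\sqrt{X^2+I}-X\succ0,\qquad \Psi(X)=\tfrac12\|Y\|^2+\log\det Y .$$
Then
$$Y^{-1}-Y=2X,\qquad -2\langle Y,X\rangle=\|Y\|^2-m. \tag{1}$$

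**Lemma 2.4.** The function $\Psi$ is smooth, convex and nonincreasing, with $\nabla\Psi(X)=-2Y$. Let $\|Z\|_X^2=D^2\Psi(X)(Z,Z)$.

(a) If $Z\succeq0$, then $\|Z\|_X\le2\langle Y,Z\rangle$.

(b) If $\|Z\|_X\le1/2$, then
$$\big|\beta^\Psi_X(Z)-\tfrac12\|Z\|_X^2\big|\le\|Z\|_X^3,\qquad |\log\det Y(X+Z)-\log\det Y(X)|\le2\sqrt m\,\|Z\|_X .$$

**Proof.** By (1),
$$\Psi(X)=m+\max_{W\succ0}\big\{-2\langle W,X\rangle-\tfrac12\|W\|^2+\log\det W\big\},$$
with maximizer $W=Y$. This gives the first assertions.

Take a basis in which $Y=\mathrm{diag}(y_i)$. Differentiating (1) in the direction $Z$ gives $\dot Y_{ij}=-2y_iy_jZ_{ij}/(1+y_iy_j)$. Hence
$$\|Z\|_X^2=\sum_{i,j}\frac{4y_iy_j}{1+y_iy_j}Z_{ij}^2\le4\|Y^{1/2}ZY^{1/2}\|^2 .$$
This proves (a), since the Frobenius norm of a positive semidefinite matrix is at most its trace. The same formulas show that the derivative $\sum_i\dot Y_{ii}/y_i$ of $\log\det Y$ has absolute value at most $\sqrt m\|Z\|_X$.

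The function $\frac12\|W\|^2-\log\det W$ is nondegenerate and strongly self-concordant, and the Legendre transformation preserves this property [13, Section 2.4]. So $\Psi$ is self-concordant. By [13, Theorem 2.1.1], for $a=\|Z\|_X<1$ and $0\le s\le1$,
$$a(1-sa)\le\|Z\|_{X+sZ}\le a/(1-sa).$$
Integration in $s$ gives (b). □

## 3 Minimization of Smoothed Convex Polynomials

In this section $\phi$ is a convex polynomial of degree at most $d$ on $R^k$, and $J=\lceil\log_2(2k)\rceil$. Steps refer to Gaussian averages of $\phi$ and its derivatives. We first work under the normalization
$$\mathbb E\,\beta_0(P\xi)\le\mathrm{rank}\,P\quad\text{for every orthogonal projection }P. \tag{2}$$
Since $\mathrm{Prob}(\xi_1\ge1)>1/7$, projections of rank one give
$$\beta_0(w)\le7\qquad\text{for }\|w\|\le1. \tag{3}$$

Away from the origin, the curvature of $\phi$ can be large and can change rapidly. The next lemma absorbs it into a quadratic form that is small on the sublevel sets of $\beta_0$.

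**Lemma 3.1.** Assume (2). For any $y$, one can compute in $O(J)$ steps a matrix $G\succeq0$ such that
$$G[z]\le C\big(1+\beta_0(y)+\beta_0(z)\big)\qquad\text{for all }z, \tag{4}$$
$$\beta_{y+u}(w)\le C\big(J\|u\|^2+J\|w\|^2+G[w]\big)\qquad\text{if }\|u\|,\|w\|\le J^{-1/2}. \tag{5}$$

**Proof.** We construct subspaces $R^k=V_0\supset V_1\supset\dots\supset V_J$. Let $P_j$ be the projection onto $V_j$, let $k_j=\dim V_j$, and put
$$H_j=\int_0^1\mathbb E\,\nabla^2\phi(y+\sqrt s\,P_j\xi)\,ds .$$
The integrand is a polynomial in $s$, so $H_j$ is obtained from $d$ evaluations. Let $V_{j+1}$ be spanned by the eigenvectors of $P_jH_jP_j$ with eigenvalue greater than $4C_1$.

The heat equation, Lemma 2.1(b) and (2) give
$$4C_1k_{j+1}\le\mathrm{trace}(P_jH_j)=2\,\mathbb E\,\beta_y(P_j\xi)\le2C_1(\beta_0(y)+k_j).$$
Hence $k_J\le\beta_0(y)+1$. Take $G=H_J$. By Lemma 2.1(b),
$$\nabla^2\phi(y+\sqrt s\,P_J\xi)[z]\le C\big(\beta_0(y)+\beta_0(P_J\xi)+\beta_0(z)\big).$$
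Averaging and using (2) proves (4).

To prove (5), apply Lemma 2.2 on $V_j$ to $a\mapsto\nabla^2\phi(y+a)[e]$, for arbitrary $e\in R^k$. This gives
$$\nabla^2\phi(y+a)\preceq CH_j\qquad\text{for }a\in V_j,\ \|a\|\le2. \tag{6}$$
Write $u=u_1+u_2$ and $w=w_1+w_2$, with $u_1,w_1\in V_J$ and $u_2,w_2\in V_J^\perp$. Put $y_1=y+u_1$.

Let $e$ be a unit vector in $V_j\cap V_{j+1}^\perp$, where $j<J$. Then $H_j[e]\le4C_1$, so (6) gives $\beta_{y_1}(e)\le C$. For nonzero $b\in V_J^\perp$, the vector $b/(\sqrt J\|b\|)$ is a convex combination of $0$ and such unit vectors. By convexity and Lemma 2.1(a),
$$\beta_{y_1}(b)\le CJ\|b\|^2\qquad\text{for }b\in V_J^\perp,\ \|b\|\le J^{-1/2}. \tag{7}$$

Next, let $\bar H=\int_0^1\nabla^2\phi(y_1+sw_1)\,ds$. By (6), $\bar H\preceq CG$. Hence
$$\beta_{y_1}(w_1)\le\bar H[w_1]\le2\bar H[w]+2\bar H[w_2]\le CG[w]+2\bar H[w_2].$$
With $\kappa=2\sqrt{C_1}$, Lemma 2.1(b) gives
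$$4C_1\bar H[w_2]=\bar H[\kappa w_2]\le C_1\big(\beta_{y_1}(w_1)+\beta_{y_1}(\kappa w_2)\big).$$
Substitute this in the previous inequality and move $\frac12\beta_{y_1}(w_1)$ to the left. By Lemma 2.1(a) and (7), we obtain
$$\beta_{y_1}(w_1)\le C\big(G[w]+J\|w\|^2\big).$$
Finally, Lemma 2.1(b) gives $\beta_{y+u}(w)\le C(\beta_{y_1}(u_2)+\beta_{y_1}(w_1)+\beta_{y_1}(w_2))$, and (5) follows. □

**Proposition 3.1.** Assume (2). Let $T\ge1$ be given, and suppose that $\phi$ has a minimizer $z^*$ with
$$\phi(0)-\phi(z^*)\le T,\qquad\|z^*\|^2\le T^3 .$$
For each fixed $\alpha\in(0,1)$, one can compute in $O(TJ^2)$ steps a point $x$ with $\phi(x)\le\min\{\phi(0),\phi(z^*)+\alpha T\}$.

**Proof.** One of the levels $\ell=\phi(0)-j\alpha T/4$, $0\le j\le4/\alpha$, lies in $[\phi(z^*),\phi(z^*)+\alpha T/4]$. We run the following iteration for each of these levels and keep the best result. A run is abandoned if one of its subproblems is infeasible. It suffices to analyze a level in that interval.

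Fix $0<\tau\le1/(2T)$ and start from $x=v=0$. In each iteration put $y=(1-\tau)x+\tau v$ and distinguish two cases.

*Case 1:* $\beta_0(y)>2C_1T$. Put $a=\nabla\phi(y)-\nabla\phi(0)$. Let $v^+$ be the projection of $v$ onto $\{z:a^T(z-y)\le0\}$. Put $x^+=x$ and $\pi=\|v^+-v\|^2$.

*Case 2:* $\beta_0(y)\le2C_1T$. Compute $G$ at $y$ by Lemma 3.1, and put
$$v'=\arg\min_z\{\|z-v\|^2+G[z]\},\qquad y'=(1-\tau)x+\tau v',$$
$$v^+=\arg\min_z\{\|z-v'\|^2+G[z]:\ \phi(y')+\nabla\phi(y')^T(z-y')\le\ell\}.$$
Both minimizations reduce to linear systems with matrix $I+G$. Let $x^+$ be the better of $x$ and $(1-\tau)x+\tau v^+$, and put
$$\pi=\|v'-v\|^2+G[v']+\|v^+-v'\|^2+G[v^+].$$

We always have $\phi(x)\le\phi(0)$. By Lemma 2.1(c), $\beta_0(x)$ and $\beta_0(z^*)$ are at most $C_1T$. In Case 1, $a$ is the gradient of $\beta_0$ at $y$, so $z^*$ lies in the half-space. In Case 2, $z^*$ satisfies the linear constraint, and $G[z^*]\le CT$ by (4). Strong convexity of the subproblems therefore gives, in both cases,
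$$\|v^+-z^*\|^2\le\|v-z^*\|^2-\pi+CT .$$
Over $\nu$ iterations we obtain
$$\sum\pi\le T^3+C\nu T. \tag{8}$$

In Case 1, $a^T(y-x)\ge\beta_0(y)-\beta_0(x)\ge\beta_0(y)/2$. Since $\tau(v-y)=(1-\tau)(y-x)$, we get $\tau a^T(v-y)\ge\beta_0(y)/4$. By (3) and Lemma 2.1(b),
$$\|a\|\le\max_{\|w\|=1}\beta_0(y+w)\le8C_1\beta_0(y).$$
Thus $\tau^2\pi\ge(32C_1)^{-2}$ in Case 1.

We claim that every iteration satisfies
$$\phi(x^+)-\ell\le(1-\tau)(\phi(x)-\ell)+CJ\tau^2\pi. \tag{9}$$
If $J\tau^2\pi\ge(32C_1)^{-2}$, this follows from $\phi(x^+)\le\phi(x)$ and $\tau(\phi(x)-\ell)\le\tau T\le1$.

Otherwise we are in Case 2. Then (5) applies to $u=\tau(v'-v)$ and $w=\tau(v^+-v')$, and it gives $\beta_{y'}(w)\le CJ\tau^2\pi$. At the point $y'+w=(1-\tau)x+\tau v^+$, the linearization of $\phi$ at $y'$ is at most $(1-\tau)\phi(x)+\tau\ell$. This proves (9).

By (8) and (9), after $\nu$ iterations
$$\phi(x)-\ell\le e^{-\tau\nu}T+CJ\tau^2(T^3+\nu T).$$
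Take $\tau=c/(JT)$ and $\nu=\lceil\tau^{-1}\log(4/\alpha)\rceil$. For small $c=c(d,\alpha)$, the right side is at most $3\alpha T/4$. Each iteration takes $O(J)$ steps. □

**Theorem 3.1.** Let $\phi$ be $\sigma$-smoothed, and let $N\ge1$ be given. Suppose that
$$M=\nabla^2\phi(0)\succeq(\sigma^2N)^{-1}I,\qquad\phi(0)-\inf\phi\le1 .$$
For each fixed $\alpha\in(0,1)$, one can compute in $O(N^\gamma J^2)$ steps a point $z$ with $\phi(z)\le\min\{\phi(0),\inf\phi+\alpha\}$.

**Proof.** By Lemma 2.1(a) and (c), $M[z]\le C$ whenever $\phi(z)\le\phi(0)$. So a minimizer $z^*$ exists. Put
$$\rho=N^{2/(3d-2)},\qquad U=\rho N^{-1/2}M^{-1/2}.$$
Then $N\rho^{-d}=N^\gamma$, $N\rho^{-2}=N^{3\gamma}$ and $U^2\preceq\rho^2\sigma^2I$. Using Lemma 2.3, we find one constant $C\ge1$ such that, for every orthogonal projection $P$,
$$\mathbb E\,\beta_0(UP\xi)\le C\rho^{d-2}\,\mathrm{trace}(MUPU)=CN^{-\gamma}\,\mathrm{rank}\,P,$$
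$$\|U^{-1}z^*\|^2=N\rho^{-2}M[z^*]\le CN^{3\gamma}.$$
Apply Proposition 3.1 to $C^{-1}N^\gamma\phi(U\,\cdot)$, with $T=CN^\gamma$ and with $\alpha/C^2$ in place of $\alpha$. □

## 4 Complexity Analysis of the Penalty Problems

We first solve $(PP_r)$ when the data are smoothed. We then reduce the general case to a short sequence of such problems.

### 4.1 Penalty Problems with Smoothed Data

In this subsection $f$ and $g$ are defined on $R^k$, and $r>0$ is fixed. We assume that, for given $\sigma,\varrho>0$,

(A1) $f-\langle\Omega,g\rangle$ is $\sigma$-smoothed for every $\Omega\succeq0$;

(A2) $F(z)\le F(0)$ implies $\|z\|\le\varrho$.

Put $N=1+\varrho^2/(m\sigma^2)$. For $t>0$, let $\epsilon=(2rt)^{-1/2}$ and
$$\Phi_t(z)=tf(z)+\Psi\big(g(z)/\epsilon\big)+\frac m{\varrho^2}\|z\|^2=tF^\epsilon(z)+\log\det Y\big(g(z)/\epsilon\big)+\frac m{\varrho^2}\|z\|^2. \tag{10}$$
The terms added to $F^\epsilon$ have relative weight $1/t=2r\epsilon^2$, and $r\epsilon^2$ is the quantity that is required to tend to zero in [9]. The function $\Phi_t$ is smooth and strongly convex. Denote its minimizer by $z_t$, and put $e_t(z)=\Phi_t(z)-\Phi_t(z_t)$.

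At a base point $z$, put $X=g(z)/\epsilon$ and $Y=Y(X)$, and define
$$\mathcal L(\cdot)=tf(\cdot)-\frac2\epsilon\langle Y,g(\cdot)\rangle+\frac m{\varrho^2}\|\cdot\|^2,\qquad\mathcal B(h)=\beta^{\mathcal L}_z(h)+\tfrac12\|Dg(z)(h)/\epsilon\|_X^2 .$$
The function $\mathcal L$ is convex, and $\nabla\mathcal L(z)=\nabla\Phi_t(z)$.

**Lemma 4.1.** Suppose that $b=\mathcal B(h)\le1/400$, and let $Z=(g(z+h)-g(z))/\epsilon$. Then
$$\|Z\|_X\le2\sqrt b,\qquad|\beta^{\Phi_t}_z(h)-b|\le10b^{3/2}\le b/2 .$$

**Proof.** Let $Z_1=Dg(z)(h)/\epsilon$. By concavity, $Z_1-Z\succeq0$. Lemma 2.4(a) gives
$$\|Z_1-Z\|_X\le2\langle Y,Z_1-Z\rangle\le\beta^{\mathcal L}_z(h)\le b .$$
Since $\|Z_1\|_X\le\sqrt{2b}$, we have $\|Z\|_X\le2\sqrt b$ and $\frac12\big|\|Z\|_X^2-\|Z_1\|_X^2\big|\le2b^{3/2}$. Now use the identity $\beta^{\Phi_t}_z(h)=\beta^{\mathcal L}_z(h)+\beta^\Psi_X(Z)$ and Lemma 2.4(b). □

Fix $\delta=\delta(d)>0$ so small that $24C_1\delta<1/400$ and $10(24C_1\delta)^{3/2}\le\delta/8$.

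**Lemma 4.2.** Given $z$ with $e_t(z)\le\delta$, one can compute in $O(N^\gamma J^2)$ steps a point $z^+$ with $e_t(z^+)\le\delta/2$.

**Proof.** The polynomial $\phi(h)=\nabla\Phi_t(z)^Th+\mathcal B(h)$ is $\sigma$-smoothed by (A1). It satisfies $\beta_0^\phi=\mathcal B$ and $\nabla^2\phi(0)\succeq(\sigma^2N)^{-1}I$.

Consider the convex sets $\{h:\phi(h)\le0\}$ and $\{h:\Phi_t(z+h)\le\Phi_t(z)\}$. Suppose that $h$ lies in one of them and that $b=\mathcal B(h)\le1/400$. In either case $\nabla\Phi_t(z)^Th\le-b/2$, using Lemma 4.1 for the second set. With $s=1/(6C_1)$, Lemmas 4.1 and 2.1(a) give
$$-\delta\le\Phi_t(z+sh)-\Phi_t(z)\le-\frac{sb}2+\frac32C_1s^2b=-\frac b{24C_1}.$$
So $b\le24C_1\delta<1/400$. Both sets are connected and contain $0$, hence $\mathcal B\le24C_1\delta$ throughout them. By Lemma 4.1, on both sets
$$|\Phi_t(z+h)-\Phi_t(z)-\phi(h)|\le\delta/8 .$$
In particular, $\inf\phi\ge-9\delta/8\ge-1$. Theorem 3.1 with $\alpha=\delta/4$ yields a point $h$ of the first set. As $z_t-z$ belongs to the second set,
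$$\Phi_t(z+h)-\Phi_t(z)\le\phi(z_t-z)+3\delta/8\le\Phi_t(z_t)-\Phi_t(z)+\delta/2 .$$
Take $z^+=z+h$. □

**Theorem 4.1.** Assume (A1) and (A2), and let $\zeta>0$. Let $\Gamma\ge2$ be an upper bound for $m$, $r$, $\varrho$, $1/\zeta$, $\|\nabla f(0)\|$, $\|g(0)\|$ and $\|Dg(0)\|$. Then a point $z$ with $F(z)\le\min F+\zeta$ can be computed in $O(\sqrt m\,N^\gamma J^2\log\Gamma)$ steps.

**Proof.** First take $z_t$ as the base point. It minimizes $\mathcal L$, and (1) gives
$$\mathcal L(z_t)=tF^\epsilon(z_t)+\tfrac12\|Y\|^2-m+\frac m{\varrho^2}\|z_t\|^2 .$$
Since $-2g\preceq|g|-g$, we also have
$$-\frac2\epsilon\langle Y,g(z)\rangle\le\tfrac12\|Y\|^2+tr\,\big\||g(z)|-g(z)\big\|^2 .$$
Therefore, for every $z$,
$$tF^\epsilon(z_t)+\frac m{\varrho^2}\|z_t\|^2\le tF(z)+m+\frac m{\varrho^2}\|z\|^2 .$$
The choice $z=0$ shows that $\|z_t\|\le\varrho$ if $F(z_t)>F(0)$. Otherwise the same bound holds by (A2). Choosing for $z$ a minimizer of $F$ gives
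$$F^\epsilon(z_t)\le\min F+2m/t. \tag{11}$$

Now let $e_t(z)\le\delta$ and $h=z-z_t$. Lemma 4.1 and continuity along the segment from $z_t$ to $z$ give $\mathcal B(h)\le2\delta$. In particular, $m\|h\|^2/\varrho^2\le2\delta$.

Compare (10) at $z$ and at $z_t$. By Lemmas 4.1 and 2.4(b), the logarithmic terms differ by at most $4\sqrt{2m\delta}$. The quadratic terms differ by at most $2\sqrt{2m\delta}+2\delta$. Hence
$$t\,|F^\epsilon(z)-F^\epsilon(z_t)|\le10\sqrt{m\delta}\le m\qquad\text{whenever }e_t(z)\le\delta. \tag{12}$$

By (1), $t\,\partial_t\Phi_t(z)=tF^\epsilon(z)-m/2$. Since $z_t$ depends smoothly on $t$ and minimizes $\Phi_t$,
$$t\,\partial_te_t(z)=t\big(F^\epsilon(z)-F^\epsilon(z_t)\big).$$
By (12), if $e_t(z)\le\delta/2$, then $e_{t'}(z)\le\delta$ for $t'=t\exp\big(\sqrt\delta/(25\sqrt m)\big)$. We may therefore alternate this increase of $t$ with Lemma 4.2.

To start, use $\|Y(X)\|\le\sqrt m+2\|X\|$. For $t\le1$, this gives $\|\nabla\Phi_t(0)\|\le12\Gamma^3\sqrt t$. Strong convexity then gives $e_t(0)\le36\Gamma^8t$. So we begin with $z=0$ and $t=\delta/(36\Gamma^8)$.

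After $O(\sqrt m\log\Gamma)$ increases we have $t\ge3m/\zeta$. Then (11) and (12) give $F(z)\le F^\epsilon(z)\le\min F+\zeta$. □

### 4.2 Penalty Problems with General Data

We return to the data of (SDP) on $R^n$. Suppose that $(PP_r)$ has a minimizer $x^*$, and put $F^*=F(x^*)$. Order $R\times S_m$ by the self-dual cone $\{(a,Z):a\ge0,\ Z\succeq0\}$, and define
$$p=(f,-g),\qquad\Pi(a,Z)=a+r\,\big\||Z|+Z\big\|^2 .$$
The map $p$ is convex for this order, and $F=\Pi\circ p$. The function $\Pi$ is convex, continuously differentiable and nondecreasing. Indeed, $\||Z|+Z\|^2$ is four times the squared distance from $Z$ to the negative semidefinite cone.

**Definition 4.1.** Let $K\ge1$ and $\Delta>0$. A pair $(x_0,\Sigma)$ with $\Sigma\succ0$ is *$\Delta$-admissible* if
$$\Pi(p_\Sigma(x_0))\le F^*+\Delta,\qquad\Sigma^{-1}[x^*-x_0]\le Kn .$$

The first condition says that smoothing costs little. The second says that the Gaussian is wide enough to reach $x^*$.

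**Lemma 4.3.** There is $K=K(d)$ with the following property. From a $\Delta$-admissible pair $(x_0,\Sigma)$, one application of Theorem 4.1 produces a $\Delta/2$-admissible pair $(x^+,\Sigma^+)$. In this application $k=n+n^2$ and $N=O(1+n/m)$. Moreover,
$$\Sigma^+\preceq163\,\Sigma,\qquad\Sigma^{-1}[x^+-x_0]\le4Kn .$$

**Proof.** After an affine change of variables, $x_0=0$ and $\Sigma=I$. For $W\in S_n$, put
$$\mathcal A(W)=\sum_{i,j}W_{ij}\,\partial_i\partial_jp_I(0).$$
Then $W\succeq0$ implies $\mathcal A(W)\succeq0$. Apply Lemma 2.3 to every nonnegative linear functional of $p_I$. This gives a constant $C_2$ such that
$$p_{I+W}(0)\preceq p_I(0)+C_2\mathcal A(W)\qquad\text{for }0\preceq W\preceq51^2I. \tag{13}$$

Put $\sigma=1/16$ and $\zeta=\Delta/(16\cdot50^2n)$. For $x\in R^n$ and $B\in R^{n\times n}$, define
$$\tilde F(x,B)=\Pi\big(p_{\sigma^2I}(x)+C_2\mathcal A(BB^T)\big)+\frac{\Delta\|x\|^2}{16Kn}+\zeta\|B-50I\|^2 .$$
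This is a function of the form $(PP_r)$ in the variables $(x,B)$, with an $m\times m$ constraint. Its data satisfy (A1), because $B$ enters only through convex quadratic terms.

The first term of $\tilde F$ is at least $F^*$, and $\tilde F(0,0)\le F^*+17\Delta/16$. Hence (A2) holds with $\varrho^2=(17K+300^2)n$.

By convexity, $p_{\sigma^2I}((1-\sigma)x^*)\preceq(1-\sigma)p(x^*)+\sigma p_I(0)$. Thus
$$\min\tilde F\le\tilde F((1-\sigma)x^*,0)\le F^*+3\Delta/16 .$$
Let $(\bar x,\bar B)$ be the minimizer of $\tilde F$, and let $(x_1,B_1)$ be the point supplied by Theorem 4.1 with accuracy $\zeta$. The last estimate and strong convexity give
$$\tilde F(x_1,B_1)\le F^*+\Delta/4,\qquad\|x_1\|^2\le4Kn,\qquad\|B_1-\bar B\|\le1. \tag{14}$$
We take
$$x^+=\tfrac34x_1,\qquad\Sigma^+=\tfrac1{16}(I+B_1B_1^T).$$

*The exact minimizer.* Let $l\le\Pi$ be the affine function tangent to $\Pi$ at $p_{\sigma^2I}(\bar x)+C_2\mathcal A(\bar B\bar B^T)$. Then $q=l\circ p$ is a convex polynomial. Put $H=\nabla^2q_I(0)\succeq0$. The convex function
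$$q_{\sigma^2I}(x)+C_2\,\mathrm{trace}(B^THB)+\frac{\Delta\|x\|^2}{16Kn}+\zeta\|B-50I\|^2$$
has the same value and gradient as $\tilde F$ at $(\bar x,\bar B)$. So it is minimized there, with value at least $F^*$. Differentiating in $B$, and separately setting $B=0$, we obtain
$$\bar B=50\,(I+C_2H/\zeta)^{-1},\qquad q_{\sigma^2I}(x)\ge F^*-\Delta\quad\text{for }\|x\|^2\le4Kn. \tag{15}$$
In particular $B_1B_1^T\preceq51^2I$. Together with (14), this gives the last two assertions of the lemma.

*The first admissibility condition.* By convexity and (13),
$$p_{\Sigma^+}(x^+)\preceq\tfrac34p(x_1)+\tfrac14p_{I+B_1B_1^T}(0)\preceq\tfrac34\big(p_{\sigma^2I}(x_1)+C_2\mathcal A(B_1B_1^T)\big)+\tfrac14p_I(0).$$
Applying $\Pi$ and using (14) gives $\Pi(p_{\Sigma^+}(x^+))\le F^*+3\Delta/16+\Delta/4\le F^*+\Delta/2$.

*The second admissibility condition.* Let $a$ be $x^*$ or $x_1$, and consider the convex polynomial $\chi(s,t)=\mathbb E\,q(sa+t\xi)$. We have
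$$\chi(1,0)\le F(a)\le F^*+\Delta,\qquad\chi(0,0)\le\chi(0,1)\le\Pi(p_I(0))\le F^*+\Delta .$$
So $\chi\le F^*+\Delta$ on the triangle $s,t\ge0$, $s+t\le1$. By (15), $\chi\ge F^*-\Delta$ on the part of this triangle where $t\ge1/16$. Equivalence of norms yields
$$H[a]=\chi_{ss}(0,1)\le C\Delta,$$
with $C$ independent of $K$. Consequently $H[x^*-x^+]\le C\Delta$.

From $\|B_1-\bar B\|\le1$ we get $I+\bar B^2\preceq3(I+B_1B_1^T)$. Also, for $\lambda\ge0$,
$$\Big(1+\frac{50^2}{(1+\lambda)^2}\Big)^{-1}\le\frac4{50^2}+\lambda,$$
as one sees by treating $\lambda\le1$ and $\lambda>1$ separately. Hence, by (15),
$$(\Sigma^+)^{-1}\preceq48(I+\bar B^2)^{-1}\preceq\frac{192}{2500}I+\frac{48C_2}\zeta H .$$
Since $\|x^*-x^+\|\le\frac52\sqrt{Kn}$, we conclude that
$$(\Sigma^+)^{-1}[x^*-x^+]\le\tfrac12Kn+C_3n,$$
where $C_3$ depends only on $d$. Choose $K=\max\{1,2C_3\}$. □

Let $\Lambda$ bound the absolute values of the coefficients of $f$ and of the entries of $g$.

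**Theorem 4.2.** Let $r>0$ and $0<\eta<1$. Suppose that $(PP_r)$ has a minimizer of norm at most a given $R\ge1$. Put $L=\log(m+n+r+R+\Lambda+1/\eta)$. Then a point $x$ with $F(x)\le\min F+\eta$ can be computed in
$$O\Big(\sqrt m\,(1+n/m)^{\frac{d-2}{3d-2}}\,L^2\log^2(2n)\Big) \tag{16}$$
steps.

**Proof.** Since $F^*\ge f(x^*)\ge f(0)-R\|\nabla f(0)\|$, the pair $(0,R^2I)$ is $\Delta_0$-admissible for
$$\Delta_0=1+\Pi(p_{R^2I}(0))-f(0)+R\|\nabla f(0)\|\le e^{O(L)} .$$
Apply Lemma 4.3 until $\Delta\le\eta$, which takes $O(L)$ applications. The last pair satisfies $F(x_0)\le\Pi(p_\Sigma(x_0))\le F^*+\eta$.

By the growth estimates in Lemma 4.3, all centers and covariances have norm at most $e^{O(L)}$. So Theorem 4.1 always applies with $\log\Gamma=O(L)$, $J=O(\log(2n))$ and $N=O(1+n/m)$.

It remains to check the meaning of a step. Each polynomial passed to Section 3 is, up to an affine change of variables, a linear functional of some $p_\Sigma$ plus an explicit quadratic. Its Gaussian averages, and those of its derivatives, are therefore obtained from Gaussian averages of the original data. Thus every step counted above costs $O(1)$ steps in the sense of Section 1. □

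**Theorem 4.3.** Let $0<\eta<1$. Suppose that (SDP) has an optimal solution $\bar x$ of norm at most a given $R\ge1$. Then a point $x$ with
$$f(x)\le f(\bar x)+\eta,\qquad\big\||g(x)|-g(x)\big\|\le\eta,\qquad\|x\|\le2R$$
can be computed within the bound (16), where now $L=\log(m+n+R+\Lambda+1/\eta)$.

**Proof.** Append the diagonal entry $R^2-\|x\|^2$ to $g$. The number $\Gamma_0=(1+\Lambda)(2R(n+1))^d$ bounds $\|\nabla f(0)\|$, and it bounds $|f|$ on the ball of radius $2R$. Take $r=3\Gamma_0/\eta^2$. If $\|x\|\ge2R$, convexity of $f$ gives
$$F(x)\ge-\Gamma_0(1+\|x\|)+\tfrac94r\|x\|^4>2\Gamma_0\ge f(\bar x)+1 .$$
Since $F(\bar x)=f(\bar x)$, the function $F$ has a minimizer of norm less than $2R$.

Theorem 4.2 now supplies $x$ with $F(x)\le f(\bar x)+\eta$. It follows that $\|x\|<2R$ and $f(x)\le f(\bar x)+\eta$. Finally,
$$r\,\big\||g(x)|-g(x)\big\|^2\le F(x)-f(x)\le3\Gamma_0=r\eta^2. \qquad\square$$

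**Remark 4.1.** The moments of $U=x+\Sigma^{1/2}\xi$ satisfy
$$\mathbb E\,U_iU^\mu=x_i\,\mathbb E\,U^\mu+\sum_j\Sigma_{ij}\,\mu_j\,\mathbb E\,U^{\mu-e_j}$$
for every multi-index $\mu$. So all moments of degree at most $d$ cost $O(n^d)$ operations. If a spectral decomposition is charged cubic cost, a step costs $O(m^2n^d+(m+n)^6)$ operations. For bounded $m$ and $d\ge6$, the total is $O(n^{d+\gamma})$, up to logarithms. A cutting plane method that evaluates gradients of dense data directly has the bound $O(n^{d+1})$, up to logarithms. For $\ell_d$-norm regression itself, the steps of [10] are cheaper than ours, and we claim no gain in running time.

## 5 Conclusions

A smoothed quadratic penalty method was shown to solve every convex polynomial semidefinite program of fixed degree $d$ that has a solution in a known ball. Up to logarithmic factors, it takes $O(\sqrt m\,(1+n/m)^{(d-2)/(3d-2)})$ steps and needs no feasible starting point or constraint qualification. One bound thus covers the order $\sqrt m$ of linear semidefinite programming and the exponent known for $\ell_d$-norm regression.

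The analysis uses convexity on the whole space and exact arithmetic, and the dependence of the constants on $d$ was not tracked. No lower bound was proved. A smaller exponent of $n$ for bounded $m$, in the same step model, would also improve the step count for $\ell_d$-norm regression.
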